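\documentclass[final,3p,times]{elsarticle}
\usepackage{amssymb,amsmath,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\DeclareMathOperator{\grd}{grd}
\DeclareMathOperator{\opt}{opt}

\begin{document}

\begin{frontmatter}

\title{A short proof of the characterization of canonical systems\\
with six types of coins}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
This paper concerns currency systems in which the greedy algorithm pays every
amount with the fewest possible coins. Such systems are called canonical.
Suzuki and Miyashiro determined the canonical systems with six types of coins,
and Van Cott and Zhang gave a second treatment. Both proofs combine several
structural theorems with an extensive case analysis. We give a short proof that
assumes no earlier result. Necessity reduces to locating a three-term arithmetic
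progression among five numbers. Sufficiency reduces to four inequalities, each
of which has a one-line derivation.
\end{abstract}

\end{frontmatter}

\section{Introduction}\label{sec:intro}

In the change-making problem, we are given a system $C=(c_1,\ldots,c_n)$ of
integer coin values $1=c_1<c_2<\cdots<c_n$, and we wish to pay an amount $v$
with as few coins as possible. The greedy algorithm always takes the largest
coin that does not exceed the amount still owed. It can fail: in $(1,2,5,6)$ it
pays $10$ as $6+2+2$, although $10=5+5$. A system in which it never fails is
called canonical.

Adding a larger coin may repair a noncanonical system; for instance,
$(1,2,5,6,10)$ is canonical. This is the main obstacle to a characterization.
Canonical systems were characterized for three types of coins by Kozen and
Zaks~\cite{KZ}, for four and five types by Adamaszek and Adamaszek~\cite{AA} and
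Cai~\cite{Cai}, and for six types by Suzuki and Miyashiro~\cite{SM}. Van Cott
and Zhang~\cite{VZ} independently obtained the six-coin characterization in a
different form.

The contribution of this paper is a short, self-contained proof of the full
theorem of Suzuki and Miyashiro. There are two simplifications. First, we never
ask whether the first four coins form a canonical system, which is the main case
distinction of the earlier proofs. Second, we observe that the numerical
condition in the theorem says that $(1,c_2,c_3,c_5)$ is canonical. Sufficiency
then follows from subadditivity, without computing residues or listing
candidate counterexamples.

Section~\ref{sec:prelim} states the characterization, reviews the earlier
proofs, and proves the two standard facts that we use. Section~\ref{sec:six}
proves the characterization. Section~\ref{sec:general} applies the same argument
to a family of systems with $n\ge5$ types of coins and concludes the paper.

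\section{Change-making problem and canonical systems}\label{sec:prelim}

\subsection{Definitions and statement of the characterization}

A \emph{representation} of an integer $v\ge0$ in $C$ is a multiset of coins with
sum $v$. It is \emph{optimal} if it has the least possible number of coins, and
this number is denoted by $\opt_C(v)$. The number of coins in the greedy
representation is denoted by $\grd_C(v)$. A \emph{counterexample} to $C$ is a
value $w$ with $\opt_C(w)<\grd_C(w)$, and $C$ is \emph{canonical} if it has
none. Throughout, we write
\[
C'=(c_1,\ldots,c_{n-1}),\qquad S=\{0,c_1,\ldots,c_n\}.
\]
The result to be proved is the following.

\begin{proposition}[Suzuki and Miyashiro~\cite{SM}]\label{prop:main}
Let $C=(1,c_2,c_3,c_4,c_5,c_6)$, $m=\lceil c_6/c_5\rceil$, and
$\ell=\lceil c_5/c_3\rceil$. Then $C$ is canonical exactly in the following two
cases.
\begin{itemize}
\item[(a)] $C'$ is canonical and $\grd_C(mc_5)\le m$.
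\item[(b)] $C'$ is noncanonical, the identity
\begin{equation}\label{eq:formula}
\grd_C(\ell c_3)=\ell c_3-c_5+1-\lfloor(\ell c_3-c_5)/c_2\rfloor(c_2-1)
\end{equation}
holds, and $C$ satisfies one of the following:
\begin{itemize}
\item[(i)] $C=(1,2,3,c_4,c_4+1,2c_4)$ and $c_4>4$;
\item[(ii)] $C=(1,c_2,2c_2-1,c_4,c_2+c_4-1,2c_4-1)$, $c_4\ge3c_2-1$, and
$\grd_C(\ell c_3)\le\ell$;
\item[(iii)] $C=(1,c_2,2c_2,c_4,c_2+c_4,2c_4)$, $c_4\ge3c_2-1$, $c_4\ne3c_2$,
and $\grd_C(\ell c_3)\le\ell$.
\end{itemize}
\end{itemize}
Moreover, each of (i)--(iii) by itself implies that $C'$ is noncanonical and
that \eqref{eq:formula} holds.
\end{proposition}

\subsection{Related results}

The proof in~\cite{SM} uses the one-point theorem (Theorem~\ref{thm:one} below)
and the bound of Kozen and Zaks~\cite{KZ} on the minimum counterexample. It also
uses Pearson's description of that counterexample~\cite{Pe}, Cai's theorem on
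tight systems~\cite{Cai}, and the theorem that the first three coins of a
canonical system form a canonical system~\cite{AA,Cai}. Its sufficiency part
requires two appendices of computation. The proof in~\cite{VZ} uses the last
three theorems as well, together with results of~\cite{AA} on the gaps between
coins. It treats separately the systems whose first four coins are canonical and
those whose first four coins are not.

Of these results we need only the one-point theorem, whose proof we include. We
begin with three immediate properties of a canonical system $C$. For $u,v\ge0$,
\begin{equation}\label{eq:basic}
\grd_C(v+c_n)=\grd_C(v)+1,\qquad \grd_C(u+v)\le\grd_C(u)+\grd_C(v).
\end{equation}
The equality describes the first greedy step, and the inequality holds because
$\grd_C=\opt_C$. Also, the greedy algorithm pays the sum of two coins $x,y$ with
at most two coins, so
\begin{equation}\label{eq:pair}
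x+y-c\in S,\quad\text{where $c$ is the largest coin not exceeding $x+y$}.
\end{equation}

The next lemma is a standard use of minimality; compare~\cite{KZ,Cai}.

\begin{lemma}\label{lem:min}
Let $w$ be the minimum counterexample to a noncanonical system
$(c_1,\ldots,c_n)$, and let $c_k$ be the largest coin that occurs in any optimal
representation of $w$. Then $k<n$, and
\[
w-z<c_{k+1}\le w
\]
for every coin $z$ that occurs in an optimal representation of $w$.
\end{lemma}
\begin{proof}
By the minimality of $w$, the coin $z$ together with the greedy representation
of $w-z$ is an optimal representation of $w$. If $c_k$ were the largest coin not
exceeding $w$, then for $z=c_k$ this would be the greedy representation of $w$,
which is not optimal. Hence $k<n$ and $c_{k+1}\le w$. If $w-z\ge c_{k+1}$, the
representation would contain a coin larger than $c_k$.
\end{proof}

\begin{thm}[One-point theorem; Magazine, Nemhauser, and Trotter~\cite{MNT}, Hu
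and Lenard~\cite{HL}]\label{thm:one}
Let $n\ge2$, and suppose that $C'$ is canonical. Put $f=\grd_{C'}$ and
$m=\lceil c_n/c_{n-1}\rceil$. Then these conditions are equivalent:
\begin{itemize}
\item[(a)] $C$ is canonical;
\item[(b)] $\grd_C(mc_{n-1})\le m$;
\item[(c)] $f(v)\ge1+f(v-c_n)$ for all $v\ge c_n$.
\end{itemize}
\end{thm}
\begin{proof}
Clearly (a) implies (b). Put $r=mc_{n-1}-c_n$. Since $0\le r<c_{n-1}$, condition
(b) says that $1+f(r)\le m$. It implies (c), because \eqref{eq:basic} for $C'$
gives
\[
f(v)\ge f(v+r)-f(r)=f(v-c_n)+m-f(r).
\]
Finally, assume (c), and suppose that $C$ has a minimum counterexample $w$. As
$C'$ is canonical, $w\ge c_n$. By Lemma~\ref{lem:min}, no optimal representation
of $w$ contains $c_n$, so $\opt_C(w)=f(w)$. But then (c) gives an optimal
representation that does contain $c_n$.
\end{proof}

\section{Proof of the characterization for six types of coins}\label{sec:six}

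Theorem~\ref{thm:one} settles the case in which $C'$ is canonical. For the other
case, Lemma~\ref{lem:two} leads to necessity (Theorem~\ref{thm:nec}), and
Lemmas~\ref{lem:formula} and~\ref{lem:ineq} lead to sufficiency
(Theorem~\ref{thm:suf}).

The first lemma holds for any number of coins. Its proof adapts an exchange
argument of Cai~\cite[Section~IV]{Cai}, but it needs no hypothesis on subsystems
shorter than $C'$.

\begin{lemma}\label{lem:two}
Suppose that $C=(c_1,\ldots,c_n)$ is canonical and $C'$ is noncanonical. Put
$e=c_n-c_{n-1}$.
\begin{itemize}
\item[(a)] If $x\in S$ and $x\ge e$, then $x-e\in S$.
\item[(b)] There are coins $x\le y\le c_{n-2}$ such that $x+y\ge c_n$ and
$x+y-c_{n-1}\notin S$.
\end{itemize}
\end{lemma}
\begin{proof}
Part (a) is \eqref{eq:pair} for the sum $x+c_{n-1}\ge c_n$.

For (b), let $w$ be the minimum counterexample to $C'$. Then $w\ge c_n$, since
otherwise $w$ would be a counterexample to $C$. Apply Lemma~\ref{lem:min} to
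$C'$, so that $k\le n-2$, and fix an optimal representation of $w$ in $C'$ that
contains $y=c_k$. Each coin $z$ in it satisfies $z>w-c_{k+1}\ge e$. Also
$c_{k+1}\le y+e$, since otherwise (a) would give a coin $c_{k+1}-e$ strictly
between $c_k$ and $c_{k+1}$.

If the representation contained two coins $x,z$ in addition to $y$, we would
have $w-z\ge y+x>y+e\ge c_{k+1}$, contrary to Lemma~\ref{lem:min}. Hence $w=x+y$
for a coin $x\le y$. Since $\grd_{C'}(w)>2$ and $0<w-c_{n-1}<c_{n-1}$, we have
$w-c_{n-1}\notin S$.
\end{proof}

We now examine the sums $2c_4$, $c_4+c_5$, and $2c_5$. Van Cott and
Zhang~\cite[Lemma~3.2]{VZ} used these sums when the first four coins are
noncanonical, and a similar idea appears in~\cite{AA} for five coins.
Lemma~\ref{lem:two} lets us use them without that case distinction.

\begin{thm}\label{thm:nec}
If $C=(1,c_2,\ldots,c_6)$ is canonical and $C'$ is noncanonical, then $C$
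satisfies (i), (ii), or (iii) of Proposition~\ref{prop:main}.
\end{thm}
\begin{proof}
Take $e,x,y$ as in Lemma~\ref{lem:two}(b), and put $d=c_5-c_4$ and $p=2c_4-c_6$.
Since $c_6\le x+y\le2c_4$, applying \eqref{eq:pair} to the three sums shows that
\[
p,\qquad p+d=c_4+c_5-c_6,\qquad p+2d=2c_5-c_6
\]
belong to $S$. They are less than $c_5$, so they lie in $\{0,1,c_2,c_3,c_4\}$.

Suppose that $p+2d=c_4$, that is, $e=d$. Then $c_4\ge y\ge c_6-c_4=2d$. By
Lemma~\ref{lem:two}(a), the triples $\{c_4,c_4-d,c_4-2d\}$ and $\{y,y-d,y-2d\}$
both lie in this five-element set. They must meet, so $c_5-y$ is a multiple of
$d$. The positive number $x+y-c_5$ is therefore obtained from $x$ by repeatedly
subtracting $d$. Hence it lies in $S$, contrary to the choice of $x$ and $y$.

Thus the progression $(p,p+d,p+2d)$ lies in $\{0,1,c_2,c_3\}$. Its middle term
is $1$ or $c_2$, so it is
\begin{equation}\label{eq:triples}
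(0,1,2),\qquad(1,c_2,c_3),\qquad\text{or}\qquad(0,c_2,c_3).
\end{equation}
In the first case, $c_2=2$, $c_5=c_4+1$, and $c_6=2c_4$. Then \eqref{eq:pair}
for $c_3+c_4$ gives $c_3-1\in S$, so $c_3=3$ and the coins are as in (i). In the
second case $d=c_2-1$, and in the third $d=c_2$. Since $c_3=c_2+d$, $c_5=c_4+d$,
and $c_6=2c_4-p$, the coins are then as in (ii) and (iii), respectively.

It remains to check the side conditions. As $C$ is canonical,
$\grd_C(\ell c_3)\le\ell$. In all three cases $x+y\ge c_6\ge2c_4-1$, so $y=c_4$
and $x\in\{c_3,c_4\}$. Now $x-d=x+y-c_5\notin S$, whereas $c_3-d=c_2$. Hence
$x=c_4$ and $c_4\ne c_3+d$. This excludes $c_4=4$, $c_4=3c_2-2$, and $c_4=3c_2$,
respectively. In the last two cases, $c_3-e=c_2+c_3-c_4$ is less than $c_2$, so
it is at most $1$ by Lemma~\ref{lem:two}(a). Thus $c_4\ge c_2+c_3-1$, which
together with the exclusion gives $c_4\ge3c_2-1$.
\end{proof}

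We turn to the converse. In the rest of this section, $C_3=(1,c_2,c_3)$ and
$f=\grd_{C_3}$.

\begin{lemma}\label{lem:formula}
If $C$ satisfies (i), (ii), or (iii), then $C'$ is noncanonical,
\eqref{eq:formula} holds, and the greedy representation of $\ell c_3$ in $C$
uses neither $c_4$ nor $c_6$.
\end{lemma}
\begin{proof}
In each case, $2c_4-c_5$ lies strictly between $c_2$ and $c_4$ and differs from
$c_3$. Hence $\grd_{C'}(2c_4)>2$, and $C'$ is noncanonical.

Put $r=\ell c_3-c_5$, so that $0\le r<c_3$. The conditions on $c_4$ give
$c_6-c_5\ge c_3$, except in (iii) with $c_4=3c_2-1$, where $r=1<c_6-c_5$. In
either event $\ell c_3<c_6$. The greedy algorithm therefore pays $\ell c_3$ with
one coin $c_5$, then $\lfloor r/c_2\rfloor$ coins $c_2$, and then
$r-\lfloor r/c_2\rfloor c_2$ unit coins. This gives \eqref{eq:formula}.
\end{proof}

The next lemma allows us to increase the largest coin of a representation at no
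cost. Its first three inequalities are the comparisons that Suzuki and
Miyashiro~\cite{SM} make for $v<c_6$ by explicit computation.

\begin{lemma}\label{lem:ineq}
If $C$ satisfies (i), (ii), or (iii), then $C_3$ is canonical and
\begin{align}
f(v)&\ge1+f(v-c_5) &&(v\ge c_5),\label{eq:A}\\
f(v)&\ge1+f(v-c_4) &&(c_4\le v<c_5),\label{eq:B}\\
f(v-c_4)&\ge f(v-c_5) &&(v\ge c_5),\label{eq:C}\\
f(v-c_5)&\ge f(v-c_6) &&(v\ge c_6).\label{eq:D}
\end{align}
\end{lemma}
\begin{proof}
The system $(1,c_2)$ is clearly canonical, and $2c_2-c_3\in\{0,1\}$. Hence $C_3$
is canonical by Theorem~\ref{thm:one}. In case (i), $f(v)=\lceil v/3\rceil$ and
the four inequalities are immediate.

Consider (ii) and (iii). By Lemma~\ref{lem:formula}, the hypothesis
$\grd_C(\ell c_3)\le\ell$ is condition (b) of Theorem~\ref{thm:one} for the
system $(1,c_2,c_3,c_5)$. Condition (c) for that system is \eqref{eq:A}. In both
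cases $c_5-c_4=c_3-c_2$ and $c_6=2c_5-c_3$. Using \eqref{eq:A}, and
\eqref{eq:basic} for $C_3$, we obtain \eqref{eq:B}--\eqref{eq:D} in their
respective ranges:
\begin{align*}
f(v)&=f(v+c_3)-1\ge f(v+c_3-c_5)=f(v-c_4+c_2)=1+f(v-c_4),\\
f(v-c_4)&\ge f(v-c_4+c_2)-1=f(v-c_5+c_3)-1=f(v-c_5),\\
f(v-c_5)&=f(v-c_5+c_3)-1\ge f(v-2c_5+c_3)=f(v-c_6).
\end{align*}
The last equality of the first line is a greedy step, because
$c_2\le v-c_4+c_2<c_3$ when $c_4\le v<c_5$.
\end{proof}

\begin{thm}\label{thm:suf}
If $C$ satisfies (i), (ii), or (iii) of Proposition~\ref{prop:main}, then $C$ is
canonical.
\end{thm}
\begin{proof}
Suppose not, and take $w$ and $c_k$ as in Lemma~\ref{lem:min}. Then $k\le5$ and
$w\ge c_{k+1}$. Also $w\ge c_4$, because $C_3$ is canonical.

The numbers $2c_4-c_6$, $c_4+c_5-c_6$, and $2c_5-c_6$ form one of the triples
\eqref{eq:triples}. Hence any two coins with values in $\{c_4,c_5\}$ can be
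exchanged for $c_6$ and at most one other coin. Since no optimal representation
of $w$ contains $c_6$, each contains at most one coin larger than $c_3$, counted
with multiplicity.

If $k\le3$, then $\opt_C(w)=f(w)$, and \eqref{eq:A} or \eqref{eq:B} gives an
optimal representation containing $c_5$ or $c_4$. If $k\in\{4,5\}$, then
$\opt_C(w)=1+f(w-c_k)$, and \eqref{eq:C} or \eqref{eq:D} gives an optimal
representation containing $c_{k+1}$. Both conclusions contradict the choice of
$c_k$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:main}]
If $C'$ is canonical, apply Theorem~\ref{thm:one}. If it is not,
Theorems~\ref{thm:nec} and~\ref{thm:suf} show that $C$ is canonical if and only
if one of (i)--(iii) holds. Lemma~\ref{lem:formula} supplies \eqref{eq:formula}
and the final assertion.
\end{proof}

\section{Generalization and conclusion}\label{sec:general}

The same argument proves the partial generalization given in~\cite{SM}.

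\begin{thm}[Suzuki and Miyashiro~\cite{SM}]
Let $n\ge5$ and $c_n=2c_{n-1}-c_2$. Then $C$ is canonical with $C'$ noncanonical
if and only if $C=(1,2,\ldots,n-3,b,b+1,2b)$ for some $b>n-2$.
\end{thm}
\begin{proof}
\emph{Necessity.} Put $b=c_{n-2}$. Lemma~\ref{lem:two}(b) gives $c_n\le2b$. By
\eqref{eq:pair}, the numbers $2b-c_n$, $b+c_{n-1}-c_n$, and $2c_{n-1}-c_n=c_2$
form an increasing arithmetic progression in $S$, which must be $(0,1,2)$. Thus
$c_{n-1}=b+1$ and $c_n=2b$. For each coin $c<b$, applying \eqref{eq:pair} to
$b+c$ gives $c-1\in S$. Hence the coins below $b$ are $1,\ldots,n-3$. Finally,
$b\ne n-2$ because $(1,2,\ldots,n-1)$ is canonical.

\emph{Sufficiency.} Since $b-1\notin S$, the value $2b$ is a counterexample to
$C'$. The system $(1,\ldots,n-3)$ is canonical, with greedy count
$f(v)=\lceil v/(n-3)\rceil$. This function satisfies \eqref{eq:A}--\eqref{eq:D}
with $b,b+1,2b$ in place of $c_4,c_5,c_6$. As $0,1,2\in S$, the proof of
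Theorem~\ref{thm:suf} applies with these three coins and with $(1,\ldots,n-3)$
in place of $C_3$.
\end{proof}

We have derived the six-coin characterization directly from the definitions. For
any $n$, if $C$ is canonical and $C'$ is not, Lemma~\ref{lem:two} gives
$c_n\le2c_{n-2}$ and hence a three-term progression in $S$. With seven or more
types of coins this progression has more possible positions, and we have not
classified them.

\end{document}
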